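# On the largest uniform reduction in risk over the maximum likelihood estimator of a bounded multivariate normal mean

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$, and let the loss be squared error. Many estimators are known to dominate the maximum likelihood estimator $\delta_{\rm mle}$. We study how large an improvement is possible, through the best risk ratio
$$V(p,m)=\inf_\delta\ \sup_{\|\theta\|\le m}\frac{R(\theta,\delta)}{R(\theta,\delta_{\rm mle})},$$
where the infimum is over all estimators. We prove that $V(p,m)>1/2$ for every $(p,m)$, and that the constant is sharp in every dimension.

For $p\ge3$, the boundary uniform Bayes estimator attains $V(p,m)$ if and only if its risk ratio at the centre is no larger than on the boundary. This holds whenever $m\le\sqrt p$. If $p\to\infty$ and $m/\sqrt p\to d$, it eventually holds for $d<d_*\approx1.361$ and eventually fails for $d>d_*$.

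Finally, $1-V(p,m)$ is of order $p/(p+m^2)$ uniformly in $(p,m)$, and we find its sharp asymptotics both as $m/p\to0$ and as $m/p\to\infty$.

*AMS subject classifications.* 62C10, 62C15, 62C20, 62F30, 62H12.

*Keywords and phrases:* restricted parameters, dominance, risk ratio, lower bounds, Bayes estimators, rearrangement, sign changes.

## 1. Introduction

Consider estimating $\theta\in\Theta(m)=\{\theta\in\mathbb R^p:\|\theta\|\le m\}$, $m>0$, from $X\sim N_p(\theta,I_p)$, with risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. The maximum likelihood estimator is $\delta_{\rm mle}(x)=(m\wedge\|x\|)x/\|x\|$. Let $\delta_\alpha$ be the Bayes estimator for the uniform prior on the sphere $S_\alpha$ of radius $\alpha$. Our starting point is the following pair of results.

**(i)** Marchand and Perron (2001) showed that $\delta_m$ dominates $\delta_{\rm mle}$ when $m\le\sqrt p$.

**(ii)** Fourdrinier and Marchand (2010) characterized the dominating $\delta_\alpha$ for $p\ge3$. For large $p$, they found that every spherically symmetric prior gives dominance up to $m\approx\sqrt{p/3}$, that $\delta_m$ dominates up to $m\approx\sqrt{2p}$, and that some $\delta_\alpha$ dominates up to $m\approx1.656\sqrt p$.

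These results do not say whether some other estimator could improve on $\delta_{\rm mle}$ by much more. Fourdrinier and Marchand observe that $\delta_{\rm mle}$ can be very inefficient on small balls, and suggest that its inadmissibility may not be serious on large ones (their Examples 2 and 4). We quantify both remarks. The number $1-V(p,m)$ is the largest fraction of the risk of $\delta_{\rm mle}$ that can be saved at all parameter values at once. We call an estimator *ratio optimal* if it attains $V(p,m)$.

Our findings are as follows.

**(A)** No estimator halves the risk of $\delta_{\rm mle}$ throughout $\Theta(m)$, whatever $p$ and $m$ (Theorem 1).

**(B)** For $p\ge3$, the improvement in (i) is the best possible: $\delta_m$ is the unique ratio optimal estimator when $m\le\sqrt p$ (Theorem 2). For large $p$, this property ends at $m\approx1.361\sqrt p$, before dominance does (Corollary 1).

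**(C)** Let $j_p$ be the first positive zero of the Bessel function $J_{p/2-1}$. Along any sequence of pairs $(p,m)$ (Theorems 3 and 4),
$$1-V(p,m)\sim\begin{cases}\dfrac12\Big(1-\dfrac m{\sqrt{m^2+p}}\Big)&\text{if } m/p\to0,\\[3mm] \dfrac{4j_p^2}{p\,m^2}&\text{if } m/p\to\infty.\end{cases}$$

The closest earlier lower bounds concern least squares on a general closed convex set. Chatterjee (2014) proved that the analogue of $V$ is bounded below by a universal constant. Chen, Guntuboyina and Zhang (2017) placed the best such constant between $6.05\times10^{-6}$ and $1/2$. Kur, Putterman and Rakhlin (2023) report a lower bound of order $10^{-3}$ from a fixed point argument. Theorem 1 gives the exact constant for balls; we do not settle the problem for general convex sets.

For balls, Kortbi and Marchand (2012) studied the asymptotic relative improvement achieved by truncated linear estimators. Theorem 3 rests on the near optimality of the James–Stein estimator in high dimension (see Beran, 1996). The quantity $4j_p^2/m^2$ is the second order term of the minimax risk found by Levit (1980) and Bickel (1981), which measures the gain over $X$. Theorem 4 shows that asymptotically the same gain is available over $\delta_{\rm mle}$ at every $\theta$, including near the boundary, where $\delta_{\rm mle}$ already improves on $X$.

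## 2. Main results

### 2.1. Preliminary results

Write $T=\|X\|$, $r=\|x\|$, $\lambda=\|\theta\|$ and $h(r)=r\wedge m$. The risk of an estimator of the form $\phi(r)x/r$ depends only on $\lambda$, and is written $R(\lambda,\delta)$. Let $\rho=I_{p/2}/I_{p/2-1}$ be the ratio of modified Bessel functions, and put $g_\alpha(r)=\alpha\rho(\alpha r)$.

The following facts are in Lemmas 1–3 of Fourdrinier and Marchand (2010), where the sources of (a) are given. For $p=1$, (a) is elementary since $\rho=\tanh$.

**Lemma 1.** *(a) We have $\delta_\alpha(x)=g_\alpha(r)x/r$, and $g_\alpha(r)=E_\theta[\theta'X/T\mid T=r]$ for $\theta\in S_\alpha$. For $\alpha>0$, the function $g_\alpha$ is concave and increases from $0$ to $\alpha$, the function $g_\alpha(r)/r$ decreases from $\alpha^2/p$, and*
$$g_\alpha'+(p-1)g_\alpha/r+g_\alpha^2=\alpha^2 .$$

*(b) For $p\ge3$, the function $u(t)=t\{1-\rho(t)\}$ increases to the limit $(p-1)/2$.*

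Since $0\le g_\alpha'\le g_\alpha/r$, part (a) gives
$$g_\alpha^2+(p-1)g_\alpha/r\ \le\ \alpha^2\ \le\ g_\alpha^2+p\,g_\alpha/r. \tag{1}$$
Conditioning on $T$ gives, for $\delta(x)=\phi(r)x/r$,
$$R(\lambda,\delta)=\lambda^2-E_\lambda g_\lambda(T)^2+E_\lambda\{\phi(T)-g_\lambda(T)\}^2. \tag{2}$$

Now let $\pi$ be any spherically symmetric prior on $\Theta(m)$. Its Bayes estimator is $\delta_\pi(x)=g(r)x/r$, where $g(r)=E[\theta_1\mid X=re_1]$. The posterior law of $\theta_1$ given $X=re_1$ is an exponential family with natural parameter $r$, so $g'(r)$ is its variance. Thus $g(0)=0$, $g$ is nondecreasing, and $g\le m$. If $f$ is the marginal density of $X$, then $\delta_\pi(x)=x+\nabla\log f(x)$. Hence the marginal density $q$ of $T$ satisfies
$$q'(r)/q(r)=(p-1)/r+g(r)-r. \tag{3}$$
We write $B(\pi,\delta)=\int R(\theta,\delta)\,\pi(d\theta)$.

### 2.2. A universal lower bound

**Theorem 1.** *For all $p\ge1$ and $m>0$, we have $V(p,m)>1/2$. Moreover, $V(p,m)\to1/2$ whenever $m/\sqrt p\to0$.*

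**Proof.** We use a prior under which $\delta_{\rm mle}(X)$ has the same law as $\theta$. Let $Z_n$ be independent $N_p(0,I_p)$ vectors, and consider the Markov chain
$$\theta^{(0)}=0,\qquad \theta^{(n+1)}=\delta_{\rm mle}(\theta^{(n)}+Z_n).$$
Its state space is compact and its kernel preserves continuous functions. Any weak limit point $\pi$ of the Cesàro averages of its laws is therefore invariant. This $\pi$ is spherically symmetric, and invariance gives $\pi(\{0\})=0$.

Take expectations with $\theta\sim\pi$, and write $\Lambda=\|\theta\|$ and $\delta_\pi(x)=g(r)x/r$. By invariance, $\Lambda$ and $h(T)$ have the same law. Hence
$$B(\pi,\delta_{\rm mle})=2E\Lambda^2-2E[g(T)h(T)],\qquad B(\pi,\delta_\pi)=E\Lambda^2-Eg(T)^2. \tag{4}$$

Both $g$ and $h$ are nondecreasing, so the events $\{h(T)>a\}$ and $\{g(T)>b\}$ are nested. Therefore
$$\begin{aligned}E[\Lambda g(T)]&=\int_0^\infty\!\!\int_0^\infty P\{\Lambda>a,\ g(T)>b\}\,da\,db\\&\le\int_0^\infty\!\!\int_0^\infty P\{h(T)>a\}\wedge P\{g(T)>b\}\,da\,db=E[g(T)h(T)].\end{aligned}$$
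Also, $g(r)>0$ for $r>0$, and $\theta'X<\Lambda T$ with positive probability. Thus
$$Eg(T)^2=E[\theta'\delta_\pi(X)]<E[\Lambda g(T)]\le E[g(T)h(T)].$$
By (4), $B(\pi,\delta_{\rm mle})<2B(\pi,\delta_\pi)$. Every estimator has maximal risk ratio at least $B(\pi,\delta_\pi)/B(\pi,\delta_{\rm mle})$, which proves the first claim.

Now let $m/\sqrt p\to0$. Since $g_\lambda(r)\le\lambda^2r/p$, we have, uniformly in $\lambda\le m$,
$$E_\lambda[h(T)g_\lambda(T)]\le\lambda^2m\sqrt{m^2+p}\,/p=o(1)\lambda^2.$$
Moreover,
$$P_\lambda(T<m)\le P_0(T<m)\le E_0e^{1-T^2/m^2}\le e\,(1+2p/m^2)^{-1/2}\to0.$$
So $R(\lambda,\delta_{\rm mle})\ge(1-o(1))(\lambda^2+m^2)$. The zero estimator has risk $\lambda^2$, and its maximal risk ratio is at most $1/2+o(1)$. $\square$

**Remark 1.** By taking product priors, the lower bound extends to Cartesian products of balls, and in particular to boxes. The factor 2 is familiar from the distortion–perception problem, where the best estimator having the same law as $\theta$ has at most twice the Bayes risk (see Freirich, Michaeli and Meir, 2021). The invariant prior lets us apply this idea to $\delta_{\rm mle}$.

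### 2.3. An unbiased estimator of a weighted difference of risks

Put $Q(\lambda)=R(\lambda,\delta_m)/R(\lambda,\delta_{\rm mle})$ and $g=g_m$. Stein's identity and Lemma 1(a) give the following unbiased estimates of the risks of $\delta_m$ and $\delta_{\rm mle}$, as in Section 2.2 of Fourdrinier and Marchand (2010):
$$\eta_m(r)=2m^2+r^2-p-2rg-g^2,$$
$$\eta_{\rm mle}(r)=\begin{cases}p,&r\le m,\\ (r-m)^2-p+2(p-1)m/r,&r>m.\end{cases}$$
Those authors analyze the signs of $\eta_m-\eta_{\rm mle}$. We need $D_c=\eta_m-c\,\eta_{\rm mle}$ with $c\le1$. The argument below works down to $c=1/2$, which by Theorem 1 is all that is needed.

**Lemma 2.** *Let $p\ge3$ and $1/2\le c\le1$. There is an $r_0\in[0,m]$ such that $D_c$ is strictly decreasing on $[0,r_0]$ and strictly increasing on $[r_0,\infty)$. Moreover, $D_c(r)>0$ for large $r$.*

**Proof.** On $(0,m)$,
$$D_c'(r)/r=2-2g/r-2g'-2g'g/r,$$
which is strictly increasing by Lemma 1(a). At $r=m$, the function $D_c$ jumps upward by $2c$. For $r>m$,
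$$D_c(r)=(1-c)\{(r-m)^2-p\}+2u(mr)+m^2-g^2-2c(p-1)m/r.$$
The first two terms are nondecreasing. With $t=mr$, Lemma 1(b) gives
$$r^2g'(r)=t^2\rho'(t)=u(t)-tu'(t)\le(p-1)/2.$$
Since $g<m$, it follows that
$$D_c'(r)\ge-2gg'+2c(p-1)m/r^2>(2c-1)(p-1)m/r^2\ge0.$$
As $r\to\infty$, $D_c(r)$ tends to $p-1$ if $c=1$, and to $+\infty$ otherwise. $\square$

**Lemma 3.** *Let $p\ge3$ and $1/2\le c\le1$. If $Q(0)\le c$ and $Q(m)\le c$, then $Q(\lambda)<c$ for $0<\lambda<m$.*

**Proof.** We use the sign change argument of Karlin (1957). Put $\Delta(\mu)=E_\mu D_c(T)$, which has the sign of $Q(\mu)-c$. By Lemma 2 and $\Delta(0)\le0$, there are $0\le a<b<\infty$ such that $D_c<0$ on $(a,b)$ and $D_c>0$ outside $[a,b]$.

The density of $T$ under $\|\theta\|=\mu$, relative to its density under $\theta=0$, has the form
$$\ell_\mu(r)=e^{-\mu^2/2}\sum_{k\ge0}a_k(\mu r)^{2k},\qquad a_k>0.$$
By the Cauchy–Binet formula, $\det[\ell_{\mu_i}(r_j)]>0$ for strictly increasing nonnegative sequences $(\mu_i)$ and $(r_j)$.

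Let $k(r)$ be the determinant with rows indexed by $(0,\lambda,m)$ and columns by $(r,a,b)$. It is negative on $(a,b)$ and positive outside $[a,b]$. Expanding along the first column gives $k=A_0\ell_0-A_1\ell_\lambda+A_2\ell_m$, with all $A_i>0$. Thus
$$0<E_0[k(T)D_c(T)]=A_0\Delta(0)-A_1\Delta(\lambda)+A_2\Delta(m),$$
which forces $\Delta(\lambda)<0$. $\square$

### 2.4. Risk comparisons and optimality results

Since $\delta_m$ is Bayes for the uniform prior on $S_m$, and both $\delta_m$ and $\delta_{\rm mle}$ have constant risk there,
$$Q(m)\le V(p,m)\le1. \tag{5}$$

**Theorem 2.** *Let $p\ge3$.*

*(a) The estimator $\delta_m$ is ratio optimal if and only if $Q(0)\le Q(m)$. In that case $V(p,m)=Q(m)$, and every ratio optimal estimator equals $\delta_m$ almost everywhere.*

*(b) This condition holds whenever $m\le\sqrt p$.*

**Proof.** (a) Suppose $Q(0)\le Q(m)$. Lemma 3 with $c=Q(m)\vee\frac12$ gives $Q\le c$ on $[0,m]$. Theorem 1 then forces $c>1/2$, so $c=Q(m)$. By (5), $\delta_m$ is ratio optimal and $V=Q(m)$. Any other ratio optimal estimator is then Bayes for the uniform prior on $S_m$, and so equals $\delta_m$ almost everywhere.

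Conversely, suppose that $\delta_m$ is ratio optimal and $Q(0)>Q(m)$. Lemma 3 with $c=V$ shows that $Q$ attains its maximum $V$ only at $\lambda=0$. The risk ratio of $(1-\epsilon)\delta_m$ is a quadratic in $\epsilon$ with coefficients continuous in $\lambda$. Its derivative at $\epsilon=0$, $\lambda=0$ is $-2Q(0)<0$. By compactness, its maximum over $[0,m]$ is below $V$ for small $\epsilon>0$, a contradiction.

(b) Put $\beta=m^2/(m^2+p)\le1/2$. We show that
$$Q(0)\le\tfrac32\beta\le\tfrac12(1+\beta)\le Q(m).$$
The middle inequality is just $\beta\le1/2$.

For the first, Stein's identity and Lemma 1(a) give $E_0[Tg(T)]=m^2-E_0g(T)^2$. Since $T\ge pg(T)/m^2$, we obtain $R(0,\delta_m)=E_0g(T)^2\le\beta m^2$. On the other hand, with $k=p/2$, a gamma integral and Stirling's inequality give
$$\frac{R(0,\delta_{\rm mle})}{m^2}\ge E_0\Big[\frac{T^2}p\wedge1\Big]=1-\frac{k^ke^{-k}}{\Gamma(k+1)}\ge1-\frac1{\sqrt{\pi p}}>\frac23 .$$

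For the last inequality, consider $(h-g)^2/(m^2-g^2)$. It is nondecreasing on $[0,m]$, because $0\le g'\le m^2/p\le1$. On $[m,\infty)$ it equals the decreasing function $(m-g)/(m+g)$. Its maximum is therefore $(1-\rho_0)/(1+\rho_0)$, where $\rho_0=g(m)/m$. By (2), $Q(m)\ge(1+\rho_0)/2$. Finally, (1) at $r=\alpha=m$ gives $1\le\rho_0^2+p\rho_0/m^2\le\rho_0/\beta$, so $\rho_0\ge\beta$. $\square$

For the asymptotics we need risk approximations with bounded errors. For $0\le\lambda\le m$, put
$$s=\sqrt{\lambda^2+p},\qquad L(\lambda)=\frac{p\lambda^2}{s^2},\qquad A(\lambda)=h(s)-\frac{\lambda^2}s=\frac ps\wedge\Big(m-\frac{\lambda^2}s\Big).$$
The function $L$ is increasing, and $A$ is positive and decreasing.

**Lemma 4.** *For $p\ge3$ and $0\le\lambda\le m$, we have $R(\lambda,\delta_{\rm mle})=R(\lambda,\delta_\lambda)+N(\lambda)^2$, where*
$$L(\lambda)-2\le R(\lambda,\delta_\lambda)\le L(\lambda),\qquad|N(\lambda)-A(\lambda)|\le5.$$

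**Proof.** Let $\|\cdot\|_2$ be the norm of $L^2(P_\lambda)$. By (2), the decomposition holds with $N=\|h(T)-g_\lambda(T)\|_2$.

Put $\tau=ET$. The Gaussian Poincaré inequality gives $s^2-\tau^2=\operatorname{Var}T\le1$. Hence $\tau\ge\lambda$ and $\|T-s\|_2^2=2s(s-\tau)\le2$.

Since $g_\lambda$ increases and $g_\lambda(r)/r$ decreases,
$$|g_\lambda(r)-g_\lambda(\tau)|\le\frac{g_\lambda(\tau)}\tau|r-\tau|\le|r-\tau|.$$
So $\operatorname{Var}g_\lambda(T)\le1$. Also, $\tau Eg_\lambda(T)\le E[Tg_\lambda(T)]=\lambda^2$. Therefore
$$Eg_\lambda(T)^2\le\frac{\lambda^4}{s^2-1}+1\le\frac{\lambda^4}{s^2}+2.$$
It follows that
$$L(\lambda)-R(\lambda,\delta_\lambda)=Eg_\lambda(T)^2-\frac{\lambda^4}{s^2}=\Big\|g_\lambda(T)-\frac{\lambda^2}{s^2}T\Big\|_2^2\in[0,2].$$
Thus $\|g_\lambda(T)-\lambda^2/s\|_2\le2\sqrt2$. As $\|h(T)-h(s)\|_2\le\sqrt2$, we get $|N-A|\le3\sqrt2<5$. $\square$

**Theorem 3.** *Let $H(d)=\frac12\big(1+d/\sqrt{1+d^2}\big)$. Along any sequence with $m/p\to0$,*
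$$\frac{1-V(p,m)}{1-H(m/\sqrt p)}\to1.$$

**Proof.** By passing to subsequences, we may assume that $m$ is bounded or that $m\to\infty$. In the first case $m/\sqrt p\to0$, and Theorem 1 applies.

In the second case, $p$, $L=L(m)$ and $A=A(m)$ all tend to infinity, because $L=(p^{-1}+m^{-2})^{-1}$ and $A\ge\frac12(m/p+1/m)^{-1}$. By (5) and Lemma 4,
$$1-V\le1-Q(m)\sim\frac{A^2}{L+A^2}=1-H(m/\sqrt p). \tag{6}$$

For the reverse inequality, take the James–Stein estimator $\delta_{\rm JS}(x)=\{1-(p-2)/r^2\}x$. Its risk satisfies (Casella and Hwang, 1982)
$$R(\lambda,\delta_{\rm JS})\le p-\frac{(p-2)^2}{p-2+\lambda^2}\le L(\lambda)+2.$$
Once $A\ge7$, Lemma 4 and the monotonicity of $L(\cdot)$ and $A(\cdot)$ give, for every $\lambda\le m$,
$$1-\frac{R(\lambda,\delta_{\rm JS})}{R(\lambda,\delta_{\rm mle})}\ge\frac{N(\lambda)^2-4}{L(\lambda)+N(\lambda)^2}\ge\frac{(A-5)^2-4}{L+(A-5)^2}\sim\frac{A^2}{L+A^2}.\qquad\square$$

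**Corollary 1.** *Let $d_*\approx1.361$ be the unique solution in $(1,\infty)$ of*
$$\Big(\frac{\sqrt{1+4d^2}-1}2\Big)^2=H(d). \tag{7}$$
*Suppose that $p\to\infty$ and $m/\sqrt p\to d\in(0,\infty)$. Then $V(p,m)\to H(d)$, and:*

*(a) if $d<d_*$, then $\delta_m$ is exactly ratio optimal for all large $p$;*

*(b) if $d>d_*$, then*
$$\liminf_{p\to\infty}\ \inf_{0\le\alpha\le m}\ \sup_{\lambda\le m}\frac{R(\lambda,\delta_\alpha)}{R(\lambda,\delta_{\rm mle})}>H(d).$$

**Proof.** On $[1,\infty)$, the left side of (7) starts below $H$ and has derivative greater than $1$, while $H'\le1/2$. So $d_*$ exists and is unique. Theorem 3 and (6) show that $V$ and $Q(m)$ both tend to $H(d)$. Theorem 2(b) covers $d<1$, so assume $d\ge1$.

Let $G(c,z)$ be the nonnegative root of $G^2+G/z=c^2$; it is strictly increasing in $c\ge0$. If $\alpha/\sqrt p\to c$ and $\lambda/\sqrt p\to t$, then (1) and the law of large numbers give
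$$g_\alpha(T)/\sqrt p\to G\big(c,\sqrt{1+t^2}\big)$$
in probability and boundedly. This is essentially Lemma 6 of Fourdrinier and Marchand (2010). In particular, the risk ratio of $\delta_\alpha$ at the centre tends to $G(c,1)^2$. For $c=d$ this is the left side of (7), so (a) follows from Theorem 2(a).

For (b), consider any subsequence along which $\alpha/\sqrt p\to c\le d$. If $c=d$, the limiting ratio at the centre exceeds $H(d)$. If $c<d$, then (2) shows that $\{R(m,\delta_\alpha)-R(m,\delta_m)\}/p$ has a positive limit, so the limiting ratio on the boundary exceeds $H(d)$. $\square$

### 2.5. Illustrations and implications

**Example 1.** *(The boundary uniform estimator)* For large $p$, the estimator $\delta_m$ has three distinct cutoffs. It is minimax up to $m\approx1.151\sqrt p$ (Marchand and Perron, 2002), ratio optimal up to $m\approx1.361\sqrt p$, and dominates $\delta_{\rm mle}$ up to $m\approx1.414\sqrt p$. Between $1.361\sqrt p$ and $1.656\sqrt p$, some $\delta_\alpha$ still dominates $\delta_{\rm mle}$, but none achieves the largest possible saving.

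**Example 2.** *(Size of the possible improvement)* The table gives the limiting largest uniform saving, over all estimators, at the cutoffs in (i) and (ii).

| $d=\lim m/\sqrt p$ | $0$ | $1/\sqrt3$ | $1$ | $\sqrt2$ | $1.656$ |
|---|---|---|---|---|---|
| $1-H(d)$ | 50% | 25% | 14.6% | 9.2% | 7.2% |

Thus, in high dimension, once the estimators $\delta_\alpha$ cease to dominate, no estimator saves more than about 7.2% everywhere on $\Theta(m)$.

## 3. A sharp result for large parameter spaces

For $\sqrt p\ll m\ll p$, Theorem 3 gives $1-V\sim p/(4m^2)$. This formula does not persist for larger $m$. Since $j_p\sim p/2$, the next result shows that in high dimension it is too small by a factor of four once $m/p$ exceeds a constant.

**Theorem 4.** *(a) For all $p\ge1$ and $m>0$, we have $1-V(p,m)\le4j_p^2/(pm^2)$.*

*(b) There is an absolute constant $C$ such that, for all $p\ge1$ and $m\ge Cp$, some estimator $\delta$ satisfies*
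$$R(\theta,\delta)\le R(\theta,\delta_{\rm mle})-\frac{4j_p^2}{(m+C)^2}\quad\text{for all }\theta\in\Theta(m).$$
*In particular, $1-V(p,m)\ge4j_p^2/\{p(m+C)^2\}$.*

*(c) For each $\kappa>0$ there is a $c(\kappa)>0$ such that $1-V(p,m)\ge c(\kappa)p/m^2$ whenever $m\ge\kappa p$.*

Neither the constant $C$ nor the estimator in (b) is made explicit. The proof needs a uniform version of the fact that a Bayes estimator cannot coincide with $\delta_{\rm mle}$ on an open set. The qualitative idea goes back to Sacks (1963).

**Lemma 5.** *Let $\kappa>0$ and $\omega=1\wedge(\kappa/2)$. There is a $b=b(\kappa)>0$ with the following property. If $m\ge\kappa p$, $J=[m-\omega,m]$, and $g,q$ arise from a spherically symmetric prior on $\Theta(m)$ as in Section 2.1, then*
$$\int_J\{r-g(r)\}^2dr\ge b,\qquad\min_Jq\ge b\,\{q(m)+P(T>m)\}.$$

**Proof.** Suppose that the integral tends to $0$ along some sequence of dimensions, radii and priors. Let $\nu$ be the posterior law of $\theta_1-m$ given $X=(m-\omega/2)e_1$. For $|y|\le\omega/2$, its cumulant generating function satisfies
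$$\int_0^y\{g(m-\omega/2+z)-m\}\,dz\ \longrightarrow\ -\frac{\omega y}2+\frac{y^2}2.$$
So $\nu$ converges weakly to $N(-\omega/2,1)$. This is impossible, because each $\nu$ is supported on $(-\infty,0]$.

For the second inequality, note that $J\subset[m/2,m]$. By (3), $(\log q)'(r)\le2/\kappa+m-r$ for $r\ge m/2$. Hence $q(m)\le e^{2/\kappa+1}\min_Jq$, and $q(m+y)\le q(m)e^{2y/\kappa-y^2/2}$ for $y\ge0$. Integrating the last bound completes the proof. $\square$

**Proof of Theorem 4.** The first Dirichlet eigenvalue of the ball of radius $M$ is $j_p^2/M^2$. We write $w_M(r)$ for its positive, decreasing radial eigenfunction. Heisenberg's inequality and the test function $1-r^2$ give $p/2\le j_p\le2p$. Also $R(\theta,\delta_{\rm mle})\le p$, because projection on $\Theta(m)$ is a contraction.

(a) This is the argument of Bickel (1981). The prior with density proportional to $w_m^2$ has Fisher information $4j_p^2/m^2$. By the identity of Brown (1971), the Bayes risk is $p$ minus the Fisher information of the marginal. Convolution does not increase Fisher information, so the Bayes risk is at least $p-4j_p^2/m^2$. Dividing by $p$ gives (a).

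For (b) and (c), we proceed in three steps.

*Step 1: reduction to priors.* For a spherically symmetric prior $\pi$, put
$$\Gamma(\pi)=B(\pi,\delta_{\rm mle})-B(\pi,\delta_\pi)=\int_0^\infty(h-g)^2q\,dr.$$
Consider the estimators $\delta(x)=\phi(r)x/r$ with $0\le\phi\le m$. These $\phi$ form a convex, weakly compact subset of $L^2(P_0)$. The function $B(\pi,\delta)-B(\pi,\delta_{\rm mle})$ is affine in $\pi$. In $\phi$ it is convex and strongly continuous, hence weakly lower semicontinuous. Under these conditions the minimax theorem (Fan, 1953) allows us to interchange $\min_\phi$ and $\sup_\pi$. So some $\delta$ satisfies
$$R(\theta,\delta)\le R(\theta,\delta_{\rm mle})-\inf_\pi\Gamma(\pi)\quad\text{for all }\theta\in\Theta(m).$$
In particular, $1-V\ge\inf_\pi\Gamma(\pi)/p$.

*Step 2: a lower bound for $\Gamma$.* Fix $l>0$, and put
$$M=m+l,\qquad\gamma=4j_p^2/M^2,\qquad\psi=-2w_M'/w_M\ge0.$$
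Then $\psi(0)=0$, and on $(0,M)$,
$$2\psi'+2(p-1)\psi/r-\psi^2=\gamma. \tag{8}$$

We claim that $\psi(r)\le\max\{4(p-1)/r,\ 4/(M-r)\}$. If this failed at some $r$, then (8) would give $\psi'\ge\psi^2/4$ from that point on. The function $\psi$ would then blow up no later than $r+4/\psi(r)<M$, which is impossible. Consequently,
$$0\le\psi\le\epsilon:=8p/m+4/l\quad\text{on }[m/2,m].$$

By (3), $(r-g)q=(p-1)q/r-q'$. Completing the square, integrating by parts and using (8), we obtain
$$\int_0^m(r-g)^2q\,dr=\gamma P(T\le m)-2\psi(m)q(m)+\int_0^m(r-g-\psi)^2q\,dr.$$
With $J$ as in Lemma 5 and $W=q(m)+P(T>m)$, this yields
$$\Gamma(\pi)\ge\gamma-(\gamma+2\epsilon)W+\int_J(r-g-\psi)^2q\,dr. \tag{9}$$

*Step 3: control of the boundary term.* For (b), apply Lemma 5 with $\kappa=2$, so that $J$ has length $1$. Take $l=C\ge2$ and $m\ge Cp$. Then $\epsilon\le12/C$ and $\gamma\le16/C^2$. Choose $C$ so large that these bounds force $\epsilon\le\sqrt b/2$ and $\gamma+2\epsilon\le b^2/4$. The integral in (9) is then at least
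$$(\sqrt b-\epsilon)^2\,bW\ge b^2W/4.$$
Thus $\Gamma(\pi)\ge\gamma$ for every $\pi$, and Step 1 gives (b).

For (c), take $l=m\ge\kappa p$. Then $\epsilon\le12/\kappa$ and $p^2/(4m^2)\le\gamma\le4/\kappa^2$. Lemma 5 gives $\Gamma(\pi)\ge b^2W$. Dropping the integral in (9), we get
$$\Gamma(\pi)\Big\{1+\frac{4/\kappa^2+24/\kappa}{b^2}\Big\}\ge\frac{p^2}{4m^2},$$
and Step 1 gives (c). $\square$

**Corollary 2.** *There is an absolute constant $c>0$ such that, for all $p\ge1$ and $m>0$,*
$$c\,\frac p{p+m^2}\le1-V(p,m)\le17\,\frac p{p+m^2}.$$

**Proof.** Theorems 1 and 4(a) give $1-V\le\frac12\wedge(16p/m^2)$, which implies the upper bound. By Theorem 3, there is a $\kappa>0$ such that, for $m<\kappa p$,
$$1-V\ge\tfrac12\{1-H(m/\sqrt p)\}\ge\frac p{8(p+m^2)}.$$
Theorem 4(c) covers $m\ge\kappa p$. $\square$
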